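\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm,enumitem,geometry}
\usepackage[authoryear]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{notation}{Notation}

\newcommand{\sB}{\mathcal B}
\newcommand{\sF}{\mathcal F}
\newcommand{\sR}{\mathcal R}
\newcommand{\bbP}{\mathbb P}
\newcommand{\bbR}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\one}{\mathbf 1}
\newcommand{\tU}{\widetilde U}
\newcommand{\sfM}{\mathsf M}
\newcommand{\sfk}{\mathsf k}
\newcommand{\sfK}{\mathsf K}

\title{\Large Brownian Small Balls Determine the Minimax Rate for Regression with Gaussian Measurement Error in Banach Spaces}
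\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the minimax rate for estimating an $\alpha$-H\"older regression function at a point of a separable Banach space when the predictor is observed with Gaussian error. The latent predictor has an unknown density, bounded above and below, with respect to a given Gaussian measure. Without error, the rate is set by the probability that the predictor falls in a small ball. We prove that, with error, it is set by the probability that the Brownian motion generated by the error, started at the predictor, stays in that ball for a unit of time. This holds for every norm, every Gaussian reference measure, and every error whose covariance is at most a multiple of the reference covariance. For all other Gaussian errors we give nearly matching bounds. A phase transition follows. Predictors smoother than Brownian motion allow the one-dimensional rate $(\log n)^{-\alpha/2}$, and rougher predictors allow the error-free rate. For Brownian predictor and error in $C[0,1]$ the rate is $\{(\log\log n)^3/\log n\}^{\alpha/2}$. The estimator uses an exact bounded inverse weight. The lower bound rests on a dimension-free uncertainty principle for symmetric convex bodies.
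\end{abstract}

\noindent\textbf{Keywords:} errors in variables; functional data; inverse weighting; minimax rate; small-ball probability; Brownian sheet

\section{Introduction}

Consider the model $Y=m(X)+\varepsilon$ with $\E\{\varepsilon\mid X\}=0$, and suppose that $m$ has smoothness $\alpha$. Two circumstances are known to make the estimation of $m(x)$ logarithmically slow. The first is Gaussian measurement error. If $X$ is real and only $W=X+U$ is recorded, with $U$ normal, the best rate is $(\log n)^{-\alpha/2}$ \citep{FT}. See \citet{DM} for deconvolution in any fixed dimension.

The second is infinite dimension. If $X$ is a random function observed exactly, the pointwise rate is typically $h_n^\alpha$, where
\begin{equation}\label{eq:classical}
\bbP\{\|X-x\|\le h_n\}=1/n;
\end{equation}
see \citet{FV}, \citet{Mas} and \citet{CR}. A small-ball probability $\exp(-h^{-\gamma})$ thus gives $(\log n)^{-\alpha/\gamma}$.

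Functional predictors are often subject to both difficulties. \citet{DeM} study density estimation for curves corrupted by a Wiener process. The closest work to ours is that of \citet{GD}, who formulate errors-in-variables regression in a general Banach space. They propose to replace the kernel by an inverse weight, that is, a function of $W$ whose conditional mean given $X$ is close to the kernel. For Gaussian errors their weight depends on the unknown law of $X$, their rate depends on a source condition, and no lower bound is given. This leaves open how accurately $m(x)$ can be estimated, whether the two difficulties compound, and what part is played by the norm.

We answer these questions for designs comparable to a Gaussian measure. Let $(U_s)_{s\ge0}$ be the Banach-valued Brownian motion for which $U_1$ has the law of $U$. Under the conditions of Theorem~\ref{thm:main}, the minimax rate is $h_n^\alpha$, where \eqref{eq:classical} is replaced by
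\begin{equation}\label{eq:new}
\bbP\Big\{\sup_{0\le s\le1}\|X+U_s-x\|\le h_n\Big\}=1/n .
\end{equation}
The data contain no time parameter. Nevertheless, the rate cannot be read from the orders of the ordinary small-ball exponents of $X$ and $U$: we exhibit two models in which these orders agree and the minimax rates differ. To our knowledge, no minimax rate for H\"older regression with an infinite-dimensional predictor and Gaussian measurement error has appeared in the literature.

Section~\ref{sec:method} constructs the estimator. Section~\ref{sec:results} states the assumptions, the minimax theorems and the uncertainty principle behind the lower bound. Section~\ref{sec:examples} evaluates the rate in the classical models, and Section~\ref{sec:disc} describes what remains open. All proofs are in the Appendix.

\section{Methodology}\label{sec:method}

Let $(\sB,\|\cdot\|)$ be a real separable Banach space. We observe $n$ independent copies of $(Y,W)$, where $W=X+U$ and $U$ is independent of $(X,Y)$. The law $P_U$ is centered Gaussian and known. In place of Lebesgue measure we fix a centered Gaussian reference measure $\mu$ on $\sB$, and we let $G\sim\mu$ be independent of $U$. The target point $x$ lies in the support of $\mu$.

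\begin{notation}
For centered Gaussian elements, $Z\preceq Z'$ means that $\Var\ell(Z)\le\Var\ell(Z')$ for all $\ell\in\sB^*$. We write $(Z_s)$ for the Brownian motion generated by $Z$: it is continuous, starts at zero, and has independent increments $Z_{s+u}-Z_s$ distributed as $\sqrt u\,Z$. For $t>0$, put
\begin{align*}
a(t)&=\inf\big\{h:\ \bbP(\|G-x\|\le h)\ge e^{-t}\big\},\\
b_Z(t)&=\inf\Big\{h:\ \bbP\Big(\sup_{s\le1}\|Z_s\|\le h\Big)\ge e^{-t}\Big\}.
\end{align*}
Both functions decrease to zero as $t\to\infty$.
\end{notation}

The measurement-error operator $(AL)(z)=\E L(z+U)$ maps $L^2(\mu*P_U)$ into $L^2(\mu)$. Its adjoint is $(A^*F)(w)=\E\{F(G)\mid G+U=w\}$.

\begin{notation}
Let $H$ be the closure of $\sB^*$ in $L^2(\mu)$. The operator $AA^*$ maps $H$ into itself. Call the restriction $S$, so that $0\le S\le I$, and put $R=-\log S$. For a bounded self-adjoint operator $T$ on $H$, let $TG$ be the Gaussian element with $\ell(TG)=(T\ell)(G)$. By Mehler's formula, $P_s:=(AA^*)^s$ is the Markov operator
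\[
(P_sF)(z)=\E F\big(S^sz+(I-S^{2s})^{1/2}G\big).
\]
Let $V=G-\E\{G\mid G+U\}$. This Gaussian element is independent of $G+U$, and $\Var\ell(V)=\langle(I-S)\ell,\ell\rangle$. Let $\tU$ be the centered Gaussian element with $\Var\ell(\tU)=\langle R\ell,\ell\rangle$. Lemma~\ref{lem:basic} shows that $R$ and $\tU$ are well defined.
\end{notation}

We choose a kernel that can be inverted exactly. Fix $h>0$ and an even integer $k\ge2$, and set
\[
B=\{z:\|z-x\|\le h\},\qquad Q=P_{1/k},\qquad F=(\one_BQ\one_B)^{k/2}\one_B .
\]
Thus $F(z)$ is the probability that the Markov chain with transition operator $Q$, started at $z$, stays in $B$ for $k/2$ steps. Let
\[
\chi_k(y)=\sum_{i=2k}^{4k}\Big(\frac i{2k}-1\Big)^2\binom{4k}{i}y^i(1-y)^{4k-i}
\]
be the Bernstein polynomial of degree $4k$ of $(2y-1)_+^2$. It factors as $\chi_k(y)=y^{2k}\widetilde\chi_k(y)$ with $\widetilde\chi_k$ a polynomial. Define
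\[
q=\widetilde\chi_k(Q)F,\qquad p=\chi_k(Q)F=P_2q,\qquad K=p^2 .
\]
With $G',G''$ further independent copies of $G$, the inverse weight is
\begin{equation}\label{eq:weight}
\begin{gathered}
L(w)=\E\{q(G^+)q(G^-)\mid G+U=w\},\\
G^\pm=SG+2^{-1/2}(I-S^2)G'\pm2^{-1/2}(I-S^4)^{1/2}G''.
\end{gathered}
\end{equation}
The estimator $\widehat m(x)$ is the point of $[-1,1]$ nearest to
\begin{equation}\label{eq:estimator}
\sum_{i=1}^nY_iL(W_i)\Big/\sum_{i=1}^nL(W_i),
\end{equation}
and it is zero if the denominator vanishes. The ratio form is that of \citet{GD}. Building kernels from a Dirichlet ground state, for which $F$ is a substitute, goes back to \citet{Yudin}. Combining several levels of added noise recalls the method of \citet{CS}.

\section{Results}\label{sec:results}

We use the following assumptions.

\begin{enumerate}[label=(A\arabic*)]
\item\label{A1} $V$ is not almost surely zero.
\item\label{A2} $P_X=f\mu$ for an unknown Borel function $f$ with $\kappa^{-1}\le f\le\kappa$, where $\kappa>1$.
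\item\label{A3} $\E\{Y^2\mid X\}\le1$, $|m|\le1$, and $|m(z)-m(z')|\le\|z-z'\|^\alpha$ for all $z,z'\in\sB$, where $0<\alpha\le1$.
\item\label{A4} $U\preceq\sqrt M\,G$ for some $M<\infty$.
\end{enumerate}

Assumption \ref{A1} only excludes the case in which the predictor can be recovered exactly from its contaminated version. It holds whenever the Cameron--Martin spaces of $G$ and $U$ share a nonzero vector. Assumption \ref{A2} is the usual condition of a design density bounded away from zero and infinity, and it asks for no smoothness of $f$. Assumption \ref{A3} is the standard H\"older model. Assumption \ref{A4} bounds the noise-to-signal ratio over all directions. The two covariances need not commute, and the laws of $X$ and $W$ may be mutually singular.

Write
\[
\sR_n=\inf_{\widetilde m}\ \sup\ \E|\widetilde m-m(x)|,
\]
where the infimum is over all estimators and the supremum is over all laws of $(X,Y)$ satisfying \ref{A2} and \ref{A3}. The first result collects the elementary properties of the objects in Section~\ref{sec:method}.

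\begin{lemma}\label{lem:basic}
The following hold, with sums of Gaussian elements taken to be independent.
\begin{enumerate}[label=(\roman*)]
\item If $Z\preceq Z'$, then $b_Z\le b_{Z'}$. Also $b_Z(t)\le2\sqrt j\,b_Z(jt)$ for integers $j\ge1$, and $\E\|Z\|^2\le Ct\,b_Z(t)^2$ for $t\ge1$, with $C$ absolute.
\item $S$ is injective, $\tU$ exists, and $V\preceq\tU\preceq U$. For every $r\ge0$, $\tU\preceq\sqrt{1+r}\,V+e^{-r/2}U$.
\item Under \ref{A4}, $\|R\|\le\log(1+M)$ and $U\preceq\sqrt{1+M}\,V$.
\item The weight \eqref{eq:weight} satisfies $|L|\le3^{8k}$, and $AL=K$ holds $\mu$-almost everywhere.
\end{enumerate}
\end{lemma}

Our main theorem identifies the minimax risk.

\begin{theorem}\label{thm:main}
Under \ref{A1}--\ref{A4} there are constants $c,C>0$, depending only on $\kappa$ and $M$, such that for all large $n$,
\[
c\,\{a(\log n)+b_U(\log n)\}^\alpha\le\sR_n\le C\,\{a(c\log n)+b_U(\log n)\}^\alpha .
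\]
The upper bound is attained by the estimator \eqref{eq:estimator}. If $a(t)=O(a(2t))$ as $t\to\infty$, then $\sR_n\asymp h_n^\alpha$, where $h_n$ is the smallest radius at which the probability in \eqref{eq:new}, with $X\sim\mu$, is at least $1/n$.
\end{theorem}

The term $a$ is the error-free rate, and $b_U$ is the entire cost of contamination. No regularity of $b_U$ is assumed, and the constants do not depend on the space. The doubling condition on $a$ holds for all the usual processes. The next theorem dispenses with \ref{A4}.

\begin{theorem}\label{thm:general}
Assume \ref{A1}--\ref{A3}, and put $\nu_n=1+\min(\|R\|,3\log\log n)$. There are constants $c,C>0$, depending only on $\kappa$, such that for all large $n$,
\[
c\,\{a(\log n)+b_V(\log n)\}^\alpha\le\sR_n\le C\,\{a(c\,\nu_n^{-1}\log n)+b_{\tU}(\log n)\}^\alpha .
\]
The upper bound is attained by \eqref{eq:estimator} with
\[
t=\frac{\log n}{500},\qquad k=2\lceil6t\rceil,\qquad h=5\{a(t/\nu_n)+b_{\tU}(t)\}.
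\]
Moreover, $b_{\tU}(\log n)\le C\sqrt{\log\log n}\;b_V(\log n)$.
\end{theorem}

The estimator depends only on $\mu$, $P_U$, $x$ and $n$. It therefore adapts to $f$, $\kappa$ and $\alpha$.

The main difficulty is the lower bound. We must show that a bump much narrower than $b_V(\log n)$ can be hidden from the data by a uniformly small correction. This is the content of the following statement.

\begin{proposition}[Uncertainty principle]\label{prop:UP}
There are absolute constants $c_*,C_*>0$ with the following property. Let $\|\cdot\|$ be any norm on $\bbR^d$, let $|\cdot|$ be the Euclidean norm, and put $\sigma=\max_{|z|=1}\|z\|$. Let $g$ be a standard Gaussian vector and $(\beta_s)$ a standard Brownian motion in $\bbR^d$. Suppose that $h>0$ and $\lambda\ge1$ satisfy
\[
\bbP\Big\{\sup_{s\le1}\|\beta_s\|\le h\Big\}\le e^{-200\lambda},\qquad \Theta:=\frac{h\sqrt\lambda}{\sigma}\ge C_* .
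\]
Then for every Borel function $\phi$ with $|\phi|\le1$ that vanishes outside $\{\|z\|<c_*h\}$, there is a Borel function $r$ such that
\[
\sup_z|r(z)|\le\Theta^{-1},\qquad \sup_z|\E(\phi-r)(z+g)|\le e^{-c_*\lambda}.
\]
If $\phi$ is jointly measurable in $z$ and a parameter, so is $r$.
\end{proposition}

In dual form, this limits the $L^1$ concentration of signed deconvolution kernels on a ball. Earlier $L^1$ concentration bounds for band-limited functions are expressed through local volumes \citep{DL,HL}. Here many scales, each with its own dimension, may contribute at once, and their contributions must be added without loss.

The proof first converts the hypothesis into a lower bound for a convex control problem. The dual solution of that problem supplies one subspace for each scale, and $\phi$ is then filtered in these subspaces. Two ingredients have well-known antecedents. The control problem and its logarithmic recursion resemble the description of the Parisi functional by \citet{AC}. Isolating the first chaos with the Ornstein--Uhlenbeck semigroup is familiar from the theory of $K$-convexity \citep{Pisier}. Brownian survival in symmetric convex bodies is also used by \citet{CSt} for the reverse Faber--Krahn inequality. There the position of the body can be chosen, whereas here the error fixes it.

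\section{Explicit rates and further consequences}\label{sec:examples}

\subsection{A phase transition}

Write $\varphi(h)=-\log\bbP\{\|G-x\|\le h\}$. Away from a critical exponent, one pays only for the worse of contamination and dimension.

\begin{corollary}\label{cor:phase}
Assume \ref{A1}--\ref{A3}.
\begin{enumerate}[label=(\roman*)]
\item If $\varphi(h)=O(h^{-\gamma})$ for some $\gamma<2$, then $\sR_n\asymp(\log n)^{-\alpha/2}$.
\item If $\varphi(h)\asymp h^{-\gamma}$ for some $\gamma>2$, then $\sR_n=(\log n)^{-\alpha/\gamma+o(1)}$. If \ref{A4} also holds, then $\sR_n\asymp(\log n)^{-\alpha/\gamma}$.
\end{enumerate}
\end{corollary}

\begin{example}[Fractional Brownian predictors]
Let $G$ be fractional Brownian motion in $C[0,1]$ with Hurst index $\mathsf H$, let $x$ lie in its Cameron--Martin space, and let $U$ be a nonzero multiple of Brownian motion. Then $\gamma=1/\mathsf H$ \citep{MR}, and \ref{A4} holds for $\mathsf H\le1/2$. For $\mathsf H>1/2$ the rate is $(\log n)^{-\alpha/2}$, as if the predictor were scalar. For $\mathsf H<1/2$ it is $(\log n)^{-\alpha\mathsf H}$, as if there were no error.
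\end{example}

\subsection{The critical case}

If $U$ is a Brownian motion, then $(U_s)$ is a Brownian sheet, and the minimax problem becomes the small-ball problem for the sheet. For the $d$-parameter sheet $\mathbb W_d$ with $d\ge2$,
\begin{equation}\label{eq:sheet}
\begin{aligned}
-\log\bbP\{\|\mathbb W_d\|_\infty\le h\}&\asymp h^{-2}\log^{2d-1}(1/h),\\
-\log\bbP\{\|\mathbb W_2\|_{L^2}\le h\}&\asymp h^{-2}\log^2(1/h).
\end{aligned}
\end{equation}
The first estimate is due to \citet{T94} for $d=2$ and to \citet[Theorem 1.1]{BNU} for $d\ge3$. The second is due to \citet{Csaki}.

\begin{corollary}\label{cor:sheet}
Let $G$ be the Brownian sheet on $[0,1]^d$, which for $d=1$ is Brownian motion. Let $U$ be a nonzero multiple of an independent copy of $G$, and let $x$ lie in the Cameron--Martin space. Then
\[
\sR_n\asymp\Big\{\frac{(\log\log n)^{2d+1}}{\log n}\Big\}^{\alpha/2}\quad\text{if }\sB=C([0,1]^d),
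\]
and
\[
\sR_n\asymp\Big\{\frac{(\log\log n)^{2}}{\log n}\Big\}^{\alpha/2}\quad\text{if }d=1\text{ and }\sB=L^2[0,1].
\]
\end{corollary}

For $d=1$, both norms give $\varphi(h)\asymp h^{-2}$. The error-free rate and the scalar errors-in-variables rate are then both $(\log n)^{-\alpha/2}$. The true rate is strictly slower, and it distinguishes the supremum norm from the Hilbert norm.

\section{Discussion}\label{sec:disc}

The operator $AA^*$ contaminates a predictor and then redraws it from its conditional law. Its powers define a diffusion. A sample of size $n$ can resolve a ball when this diffusion stays in the ball for a unit of time with probability at least a negative power of $n$. Under \ref{A4}, it can resolve no ball that is smaller by more than a constant factor. Without error the diffusion does not move, and \eqref{eq:new} reduces to \eqref{eq:classical}.

Two limitations remain. First, the estimator does not use the design density, but it does use the reference measure, and we have not studied adaptation to $\mu$. Second, when \ref{A4} fails, Theorem~\ref{thm:general} leaves a gap of a power of $\log\log n$ for designs with $\gamma\ge2$. We expect, but have not proved, that the survival probability of the diffusion $(AA^*)^s$ gives the exact rate in that case too.

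\section*{Appendix}

We use the following standard facts about centered Gaussian elements; see \citet{Bog}.
\begin{enumerate}[label=(G\arabic*)]
\item\label{G1} A nonnegative quadratic form on $\sB^*$ that is dominated by a Gaussian covariance is itself a Gaussian covariance. Hence, if $Z\preceq Z'$, then $Z'$ is distributed as $Z$ plus an independent centered Gaussian element.
\item\label{G2} If $D$ is closed, convex and symmetric, then $\bbP(Z+v\in D)\le\bbP(Z\in D)$ for every $v$. Hence $Z\preceq Z'$ implies $\bbP(Z'\in D)\le\bbP(Z\in D)$.
\item\label{G3} If $v$ has Cameron--Martin norm $|v|$ and $D$ is symmetric, then $\bbP(Z+v\in D)\ge e^{-|v|^2/2}\bbP(Z\in D)$. The relative entropy of the law of $Z+v$ with respect to that of $Z$ is $|v|^2/2$.
\item\label{G4} If $\bbP(\|Z\|\le y)\ge1/2$, then $\E\|Z\|^2\le Cy^2$.
\end{enumerate}

We also need two facts from Fourier analysis on a Euclidean space $E$. Call a function $T$-\emph{band-limited} if its Fourier transform is supported in the closed ball of radius $T$.
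\begin{enumerate}[label=(F\arabic*)]
\item\label{F1} For $T,\tau>0$ there is a real kernel $\sfk=\sfk_1\sfk_2$ such that $\sfk_1$ is $T$-band-limited, $\sfk_2$ is $(1+\tau)T$-band-limited, $\widehat\sfk=1$ on the ball of radius $\tau T$, and $\|\sfk_1\|_2\|\sfk_2\|_2=(1+\tau)^{\dim E/2}$.
\item\label{F2} The standard Gaussian density on $E$ is within $L^1$ distance $2^{1+\dim E/4}e^{-T^2/8}$ of an integrable $T$-band-limited function.
\end{enumerate}
For \ref{F1}, let $\widehat\sfk$ be the convolution of the indicators of the balls of radii $T$ and $(1+\tau)T$, divided by the volume of the smaller ball, and apply Plancherel's theorem. For \ref{F2}, write the density as $\psi^2$, and obtain $\psi_0$ by restricting $\widehat\psi$ to the ball of radius $T/2$. Then $\|\psi^2-\psi_0^2\|_1\le2\|\psi-\psi_0\|_2=2\bbP(|g|>T)^{1/2}$, and $\E e^{|g|^2/4}=2^{\dim E/2}$.

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
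For (i), monotonicity follows from \ref{G2}. Splitting $[0,1]$ into $j$ equal intervals and using independent increments gives
\[
\bbP\Big(\sup_{s\le1}\|Z_s\|\le h\Big)\le\bbP\Big(\sup_{s\le1}\|Z_s\|\le2\sqrt j\,h\Big)^j ,
\]
which is the second claim. The third follows from the second, since $\E\|Z\|^2\le Cb_Z(\log2)^2$ by \ref{G4}.

For (ii), let $\ell\in\sB^*$ and $\eta\in H$. Since $A\ell=\ell$, the Cauchy--Schwarz inequality gives $\langle\ell,\eta\rangle^2\le\Var\ell(G+U)\,\langle S\eta,\eta\rangle$. Hence $S$ is injective. Taking $\eta=(S+\epsilon I)^{-1}\ell$ and letting $\epsilon\downarrow0$, we obtain
\begin{equation}\label{eq:Sinv}
\langle(e^R-I)\ell,\ell\rangle\le\Var\ell(U).
\end{equation}
For $y,r\ge0$ we have $1-e^{-y}\le y\le e^y-1$ and
\[
y\le(1+y)(1-e^{-y})\le(1+r)(1-e^{-y})+e^{-r}(e^y-1).
\]
The claims follow from the spectral theorem and \ref{G1}.

For (iii), inequality \eqref{eq:Sinv} gives $e^R\le(1+M)I$. Moreover,
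\[
\Var\ell(V)=\inf_{\ell'\in\sB^*}\{\Var(\ell-\ell')(G)+\Var\ell'(U)\}\ge\frac{\Var\ell(U)}{1+M}.
\]

For (iv), $Q$ is Markov and $0\le F\le1$, so $|q|\le\sum_i\binom{4k}i2^{4k-i}\le3^{4k}$. This bounds $L$. We have $L=A^*\widetilde q$ with $\widetilde q(z)=\E\{q(G^+)q(G^-)\mid G=z\}$, and therefore $AL=P_1\widetilde q$. To compute $P_1\widetilde q(z)$, replace $G$ in the definition of $G^\pm$ by $Sz+(I-S^2)^{1/2}G$. Then $G^\pm=S^2z+Z\pm Z'$, where $Z$ and $Z'$ are independent centered Gaussian elements. They have the same covariance, because
\[
S^2(I-S^2)+\tfrac12(I-S^2)^2=\tfrac12(I-S^4).
\]
So $Z+Z'$ and $Z-Z'$ are independent copies of $(I-S^4)^{1/2}G$, and $P_1\widetilde q=(P_2q)^2=K$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:UP}]
All constants are absolute unless a dependence is indicated. Let $g_0,g_1,\dots$ be independent copies of $g$, and let $\sF_j=\sigma(g_0,\dots,g_j)$. Let $T_\rho$ be the Ornstein--Uhlenbeck operator in these variables. It is a Markov operator that multiplies the chaos of order $i$ by $\rho^i$. For an integer $J\ge15$, put $\Gamma=\sum_{j=0}^J2^{-j}g_j$ and
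\[
\Lambda(y)=\min\Big\{\sum_{j=0}^J16^j\E|\zeta_j|^2:\ \zeta_j\in L^2(\sF_j;\bbR^d),\ \Big\|\Gamma-\sum_{j=0}^J\zeta_j\Big\|\le y\ \text{a.s.}\Big\}.
\]
This is a squared Hilbert norm minimized over a nonempty closed convex set, so the minimizer exists and is unique. The function $\Lambda$ is finite and convex, and it decreases to zero.

\medskip\noindent\emph{Step 1. For large $J$ there is $\bar h\ge ch$ with $\Lambda(\bar h)=\lambda$.}

Define probability distributions on $\mathbb Z$ by $p_j(l)=\tanh(4^{-j}/2)\exp(-4^{-j}|l|)$. The normalizing factor lies between $4^{-j}/3$ and $4^{-j}/2$. By concavity of $\tanh$,
\begin{equation}\label{eq:mgf}
\sum_lp_j(l)\exp(4^{-j-1}|l|)=\frac{\tanh(4^{-j}/2)}{\tanh(3\cdot4^{-j}/8)}\le\frac43 .
\end{equation}
Let $\mathbf g_j(s)$, $j\ge0$, be independent stationary $2\pi$-periodic Gaussian processes in $\bbR^d$, whose coordinates are independent with covariance $\varrho_j(s)=\sum_lp_j(l)e^{\mathrm ils}$. The inequality $\sup|u|^4\le\int_0^{2\pi}(|u|^4+4|u|^3|u'|)$ gives $\E\sup_s|\mathbf g_j(s)|\le C_d2^{j/2}$. Hence $\mathbf G=\sum_{j\ge0}2^{-j}\mathbf g_j$ converges uniformly almost surely.

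The spectral weights of $\mathbf G$ are $\sum_j4^{-j}p_j(l)\asymp(1+l^2)^{-1}$, so its Cameron--Martin norm is equivalent to the periodic $H^1$ norm. Every Cameron--Martin path of $\beta$ on $[0,1]$ has a periodic extension of comparable norm. Therefore $c_1\beta\preceq\mathbf G$ on $[0,1]$ for some $c_1>0$. Put $y=c_1h/3$, and choose $J$ so large that $\sup_s\|\sum_{j>J}2^{-j}\mathbf g_j(s)\|\le y$ with probability at least $1/2$.

Suppose that $\Lambda(y)\le\lambda$, with minimizer $(\zeta_j)$. The functions $\widetilde\zeta_j=2T_{1/2}\zeta_j$ are continuous. Since $2T_{1/2}\Gamma=\Gamma$, Jensen's inequality shows that $\|\Gamma-\sum_j\widetilde\zeta_j\|\le2y$ everywhere. Put $\mathbf z_j(s)=\widetilde\zeta_j(\mathbf g_0(s),\dots,\mathbf g_j(s))$. Then
\begin{equation}\label{eq:drifted}
\bbP\Big\{\sup_s\Big\|\mathbf G(s)-\sum_{j\le J}\mathbf z_j(s)\Big\|\le3y\Big\}\ge\frac12 .
\end{equation}
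Let $\zeta_j^{\mathbf n}$ be the chaos component of $\zeta_j$ with degrees $\mathbf n=(n_0,\dots,n_j)$ in $g_0,\dots,g_j$, and let $|\mathbf n|=\sum_in_i$. The stationary process $\mathbf z_j$ satisfies
\[
\E\langle\mathbf z_j(s),\mathbf z_j(0)\rangle=4\sum_{\mathbf n}4^{-|\mathbf n|}\,\E|\zeta_j^{\mathbf n}|^2\prod_{i\le j}\varrho_i(s)^{n_i}.
\]
The product is the characteristic function of a sum of $|\mathbf n|$ independent variables with laws among $p_0,\dots,p_j$. By \eqref{eq:mgf}, the Fourier coefficients of $\mathbf z_j$ therefore satisfy
\[
\sum_l\exp(4^{-j-1}|l|)\,\E|\widehat{\mathbf z}_j(l)|^2\le4\,\E|\zeta_j|^2 .
\]
The squared norm of $\mathbf z_j$ in the Cameron--Martin space of $2^{-j-1}\mathbf g_{j+1}$ is $4^{j+1}\sum_l|\widehat{\mathbf z}_j(l)|^2/p_{j+1}(l)$. Its mean is thus at most $192\cdot16^j\E|\zeta_j|^2$.

Regard $-\mathbf z_j$ as a shift of $2^{-j-1}\mathbf g_{j+1}$ that is determined by the preceding processes. By \ref{G3} and the chain rule, the law of $\mathbf G-\sum_j\mathbf z_j$ has relative entropy at most $96\lambda$ with respect to that of $\mathbf G$. For any event $D$ and probability measures $P',P$, one has $P'(D)\log\{1/P(D)\}\le\mathrm{KL}(P'\|P)+\log2$. With \eqref{eq:drifted} and \ref{G2}, this yields
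\[
\bbP\Big\{\sup_{s\le1}\|\beta_s\|\le h\Big\}\ge\bbP\Big\{\sup_s\|\mathbf G(s)\|\le3y\Big\}\ge\tfrac14e^{-192\lambda}>e^{-200\lambda},
\]
a contradiction. Hence $\Lambda(y)>\lambda$, and continuity provides $\bar h>y$ with $\Lambda(\bar h)=\lambda$.

\medskip\noindent\emph{Step 2. The dual solution.}

Let $\|\cdot\|_*$ be the dual norm. For matrices, $\|\cdot\|_1$ and $\|\cdot\|_2$ denote the nuclear and Hilbert--Schmidt norms. For $\eta\in L^2(\sF_J;\bbR^d)$, put
\[
\eta_j=\E(\eta\mid\sF_j),\qquad \mathcal E(\eta)=\sum_{j=0}^J16^{-j}\E|\eta_j|^2,\qquad \sfM_j(\eta)=\E(\eta g_j^\top).
\]
Let $(\zeta_j)$ be the minimizer for $\bar h$, and set $Z=\Gamma-\sum_j\zeta_j$ and $\xi=16^J\zeta_J$. By uniqueness, $\xi$ is an odd function of $(g_0,\dots,g_J)$. Moving an $\sF_j$-measurable vector from $\zeta_J$ to $\zeta_j$ preserves the constraint, so optimality gives $16^j\zeta_j=\xi_j$. Varying $\zeta_J$ alone shows that $Z$ is the Euclidean projection of $Z+\zeta_J$ onto $\{\|z\|\le\bar h\}$, so $\langle\xi,Z\rangle=\bar h\|\xi\|_*$. It follows that $\mathcal E(\xi)=\lambda$ and $\E\langle\xi,\Gamma\rangle=\bar h\E\|\xi\|_*+\lambda$. After multiplying $\xi$ by a number in $(0,1]$, and writing $\sfM_j=\sfM_j(\xi)$, we have
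\begin{equation}\label{eq:cert}
\sum_j2^{-j}\tr\sfM_j=\lambda,\qquad \bar h\,\E\|\xi\|_*\le\lambda,\qquad \sum_j16^{-j}\|\sfM_j\|_2^2\le\mathcal E(\xi)\le\lambda .
\end{equation}
Here we used Bessel's inequality, $\|\sfM_j\|_2^2\le\E|\xi_j|^2$.

In the other direction, every $\eta$ and every integer $i\ge0$ satisfy
\begin{equation}\label{eq:weakdual}
\sum_{j\ge i}2^{-j}\|\sfM_j(\eta)\|_1\le2^{-i}\bar h\,\E\|\eta\|_*+2^{i+1}\sqrt{\lambda\,\mathcal E(\eta)} .
\end{equation}
To see this, choose orthogonal matrices $O_j$ with $\E\langle\eta,O_jg_j\rangle=\|\sfM_j(\eta)\|_1$. Evaluate the identity $\Gamma=Z+\sum_j\zeta_j$ at the Gaussian vectors $(O_{j+i}g_{j+i})_{0\le j\le J}$, take the inner product with $2^{-i}\eta$, and take expectations. The left side becomes that of \eqref{eq:weakdual}, since $\sfM_j(\eta)=0$ for $j>J$. The term $Z$ contributes at most $2^{-i}\bar h\E\|\eta\|_*$. Each $\zeta_j$ is now $\sF_{j+i}$-measurable, so the other terms contribute at most
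\[
2^{-i}\sqrt\lambda\,\Big(\sum_{j=0}^J16^{-j}\E|\eta_{j+i}|^2\Big)^{1/2}\le2^{i}\Big(\frac{16}{15}\lambda\,\mathcal E(\eta)\Big)^{1/2}.
\]
This proves \eqref{eq:weakdual}. In particular, $\sum_j2^{-j}\|\sfM_j\|_1\le3\lambda$.

\medskip\noindent\emph{Step 3. One subspace for each scale.}

Put $\rho=2^{-10}$ and $\delta=\rho^4$. Let $F_j$ be the span of the right singular vectors of $\sfM_j$ whose singular values exceed $\delta8^j$. Then
\begin{equation}\label{eq:dims}
\sum_j4^j\dim F_j\le\delta^{-1}\sum_j2^{-j}\|\sfM_j\|_1\le3\lambda/\delta .
\end{equation}
Write $\Pi_E$ for the orthogonal projection onto $E$, and let $\sfM_j'=\sfM_j(I-\Pi_{F_j})$. Then $\|\sfM_j'\|_2^2\le\delta8^j\|\sfM_j\|_1$. Define
\[
\eta=T_\rho\,\E\{\xi\mid(I-\Pi_{F_j})g_j,\ 0\le j\le J\}.
\]
We have $\sfM_j(\eta)=\rho\sfM_j'$ and $\bar h\E\|\eta\|_*\le\lambda$. The two operations defining $\eta$ commute with conditioning on $\sF_j$. Because $\xi$ is odd, it has no chaos of order zero or two. Hence
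\[
\E|\eta_j|^2\le\rho^2\sum_{i\le j}\|\sfM_i'\|_2^2+\rho^6\,\E|\xi_j|^2,
\]
and so $\mathcal E(\eta)\le\frac{16}{15}\rho^2\cdot3\delta\lambda+\rho^6\lambda\le9\rho^6\lambda$. Now \eqref{eq:weakdual} with $i=15$ gives
\begin{equation}\label{eq:outside}
\sum_{j\ge15}2^{-j}\|\sfM_j'\|_1\le\rho^{-1}(2^{-15}+3\cdot2^{16}\rho^3)\lambda=\frac{7\lambda}{32}.
\end{equation}

Next let $E_j=F_j\cap(\sum_{i\ge j+23}F_i)^\perp$. Then $E_i\perp E_j$ whenever $|i-j|\ge23$. The codimension $d_j$ of $E_j$ in $F_j$ is at most $\sum_{i\ge j+23}\dim F_i$. By \eqref{eq:dims}, $\sum_j4^jd_j\le4^{-22}\lambda/\delta=\lambda/16$. The Cauchy--Schwarz inequality and \eqref{eq:cert} then give
\begin{equation}\label{eq:orth}
\sum_j2^{-j}|\tr\{\sfM_j(\Pi_{F_j}-\Pi_{E_j})\}|\le\sum_j2^{-j}\sqrt{d_j}\,\|\sfM_j\|_2\le\lambda/4 .
\end{equation}
We distinguish two cases.
\begin{enumerate}[label=(\alph*)]
\item If $\sum_{j<15}2^{-j}\tr\sfM_j\ge\lambda/4$, redefine $E_j=\bbR^d$ for $j<15$ and $E_j=\{0\}$ for $j\ge15$.
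\item Otherwise, redefine $E_j=\{0\}$ for $j<15$ and keep the other $E_j$.
\end{enumerate}
Write $\Pi_j=\Pi_{E_j}$. By \eqref{eq:cert}, \eqref{eq:outside} and \eqref{eq:orth}, in both cases
\begin{equation}\label{eq:corr}
\sum_j2^{-j}\E\langle\xi,\Pi_jg_j\rangle\ge\lambda/4,\qquad \sum_j\Pi_j\le23I .
\end{equation}

\medskip\noindent\emph{Step 4. A pointwise inequality.}

Let $D=\{\|z\|<\bar h/8\}$ and $\theta_j=4^{-j}/8$. Let $\Psi_{J+1}$ equal $0$ on $D$ and $+\infty$ elsewhere, and define
\[
\Psi_j(z)=-\theta_j^{-1}\log\E\exp\{-\theta_j\Psi_{j+1}(z+2^{-j}\Pi_jg)\},\qquad j=J,\dots,0 .
\]
These are nonnegative Borel functions, and they are finite on the open set $D$. We claim that
\begin{equation}\label{eq:Psi0}
\Psi_0(z)\ge\lambda/16\qquad\text{for all }z .
\end{equation}
The inequality of \citet{T96} states that $W_2^2(P,N(0,I))\le2\,\mathrm{KL}(P\|N(0,I))$. Applied to the measure with density proportional to $e^{-\Psi}$ with respect to $N(0,I)$, it gives
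\begin{equation}\label{eq:T2}
-\log\E e^{-\Psi(g)}\ge\E\inf_v\{\Psi(g+v)+|v|^2/2\}
\end{equation}
for Borel $\Psi\ge0$. Suppose that almost surely $\Psi_{j+1}(z)\ge\langle\xi_j,z\rangle+\gamma_j$ for all $z$, where $\gamma_j$ is integrable and $\sF_j$-measurable. This holds for $j=J$ with $\gamma_J=-\bar h\|\xi\|_*/8$. Apply \eqref{eq:T2} in the variable $g_j$ and minimize the resulting quadratic in $v$. We obtain $\Psi_j(z)\ge\langle\xi_{j-1},z\rangle+\gamma_{j-1}$ for all $z$, where
\[
\gamma_{j-1}=\E\big\{\gamma_j+2^{-j}\langle\xi_j,\Pi_jg_j\rangle-16^{-j-1}|\xi_j|^2\mid\sF_{j-1}\big\}.
\]
Here $\sF_{-1}$ is trivial and $\xi_{-1}=\E\xi=0$. By \eqref{eq:cert} and \eqref{eq:corr}, $\gamma_{-1}\ge-\lambda/8+\lambda/4-\lambda/16$. This proves \eqref{eq:Psi0}.

By dilation, it suffices to prove the conclusion of the proposition for functions $\phi$ vanishing outside $D$, with $g$ replaced by $5Ng$, where $N\ge1$ is an absolute constant fixed below. By \eqref{eq:corr},
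\begin{equation}\label{eq:dominate}
N\sum_j\Pi_jg_j\preceq5Ng .
\end{equation}
In case (a), Jensen's inequality allows us to replace each $\theta_j$, $j\le14$, by $\theta_{14}$ in an upper bound for $\Psi_0$. Then \eqref{eq:Psi0} gives $\bbP(z+\sum_{j<15}2^{-j}g_j\in D)\le e^{-\theta_{14}\lambda/16}$ for every $z$. The same bound holds for $\bbP(z+5Ng\in D)$, so $r=0$ works. From now on we are in case (b).

\medskip\noindent\emph{Step 5. A partition of the ball.}

Let $j_*$ be the largest $j$ with $E_j\ne\{0\}$. Since $|\xi|\le\sigma\|\xi\|_*$, H\"older's inequality and \eqref{eq:cert} give, for $j=j_*$,
\[
\delta^264^j\le\sup_{|v|=1}|\E\xi_j\langle g_j,v\rangle|^2\le\sqrt3\,\E|\xi_j|\,(\E|\xi_j|^2)^{1/2}\le\sqrt3\,\frac{\sigma\lambda}{\bar h}\,4^j\sqrt\lambda .
\]
Hence $4^{j_*}\le C\lambda\Theta^{-1/2}$. Put $\epsilon=\delta/3072$ and
\[
t_j=\epsilon\dim E_j+\Theta^{1/4}(j_*-j+1),\qquad j\le j_* .
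\]
If $C_*$ is large, then \eqref{eq:dims} gives $\sum_{j\le j_*}4^jt_j\le\lambda/512$.

A \emph{pattern} is a nonempty set $\pi$ of pairs $(j,v)$, where $E_j\neq\{0\}$ and $v\ge t_j$ is a power of two, in which no $j$ and no $v$ is repeated. Let $v(\pi)$ be its largest value of $v$. The other values of $v$ sum to less than $v(\pi)$. By the definition of $t_j$, a given $v$ can be paired with at most $v$ indices $j$. So there are at most $(v+1)^{1+\log_2v}$ patterns with $v(\pi)=v$. Since $v(\pi)\ge\Theta^{1/4}$, for large $C_*$ we have
\begin{equation}\label{eq:count}
\sum_\pi2e^{-v(\pi)/5}\le\Theta^{-1}.
\end{equation}

For $z\in D$, put $u_j(z)=\theta_j\{\Psi_j(z)-\Psi_{j+1}(z)\}$. This is zero when $E_j=\{0\}$. By \eqref{eq:Psi0}, $\sum_j4^ju_j(z)=\Psi_0(z)/8\ge\lambda/128$. We now associate a pattern with $z$.

First discard the indices with $u_j(z)<2t_j$. The remaining sum is at least $\lambda/256$. Next round each remaining $u_j(z)$ down to a power of two $v$, which loses at most half of the sum. Finally, among indices with the same $v$, keep only the largest, which loses at most a quarter. The result is a pattern $\pi(z)$, Borel in $z$, such that
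\begin{equation}\label{eq:pattern}
u_j(z)\ge v\ \text{ for }(j,v)\in\pi(z),\qquad \sum_{(j,v)\in\pi(z)}4^jv\ge\lambda/1024 .
\end{equation}

\medskip\noindent\emph{Step 6. Filters.}

Fix a pair $(j,v)$ that occurs in a pattern. Let $\sfk$ be the kernel \ref{F1} on $E_j$ with $T=\sqrt v/4$ and $\tau=\epsilon/16$, and define
\[
(\sfK_{j,v}\phi)(z)=\int_{E_j}\sfk(y)\,\phi(z-2^{-j}y)\,dy .
\]
Since $\dim E_j\le v/\epsilon$, we have $\|\sfk\|_1\le\|\sfk_1\|_2\|\sfk_2\|_2\le e^{v/32}$. We claim that, for every $z\in\bbR^d$,
\begin{equation}\label{eq:thin}
\int_\Omega|\sfk|\le2e^{-v/4},\qquad \Omega=\{y\in E_j:\ z-2^{-j}y\in D,\ u_j(z-2^{-j}y)\ge v\}.
\end{equation}
Let $\mathsf P$ be convolution with the standard Gaussian density $\mathsf p$ on $E_j$, and let $w(y)=\exp\{-\theta_j\Psi_{j+1}(z-2^{-j}y)\}$. On $\Omega$ we have $w>0$ and $\mathsf Pw\le e^{-v}w$. Consider the integral kernel
\[
\mathsf N(y,y')=\one_\Omega(y)\,\mathsf p(y-y')\,\one\{w(y')\ge w(y)\}.
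\]
Its integrals in $y'$ are at most $e^{-v}$ by Markov's inequality, and its integrals in $y$ are at most one. By Schur's test, its norm on $L^2(E_j)$ is at most $e^{-v/2}$. The kernel of $\one_\Omega\mathsf P\one_\Omega$ is bounded by $\mathsf N(y,y')+\mathsf N(y',y)$. Hence $\|\one_\Omega\mathsf P^{1/2}\|^2=\|\one_\Omega\mathsf P\one_\Omega\|\le2e^{-v/2}$. Each $\sfk_i$ is $(\sqrt v/2)$-band-limited, so $\|\mathsf P^{-1/2}\sfk_i\|_2^2\le e^{v/8}\|\sfk_i\|_2^2$. Therefore
\[
\int_\Omega|\sfk|\le\|\one_\Omega\sfk_1\|_2\|\one_\Omega\sfk_2\|_2\le2\exp(-v/2+v/8+v/32),
\]
which proves \eqref{eq:thin}.

Let $\mathsf S_j$ be convolution with the law of $N\Pi_jg$. In the variable $y$, this is Gaussian smoothing with standard deviation $N2^j$. Convolution with $\sfk$ fixes every integrable $\tau T$-band-limited function. So \ref{F2} shows that, as an operator on bounded Borel functions,
\begin{equation}\label{eq:highpass}
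\|\mathsf S_j(I-\sfK_{j,v})\|\le(1+e^{v/32})\,2^{1+v/(4\epsilon)}\exp\Big(-\frac{\tau^2N^24^jv}{128}\Big)\le\exp(-2\cdot4^jv),
\end{equation}
once $N$ is a large enough absolute constant.

\medskip\noindent\emph{Step 7. Conclusion.}

All the operators of Step 6 are convolutions, so they commute. Let $\phi_\pi$ be $\phi$ multiplied by the indicator of $\{z\in D:\pi(z)=\pi\}$. Define $r$ by
\[
\phi-r=\sum_\pi\ \prod_{(j,v)\in\pi}(I-\sfK_{j,v})\,\phi_\pi .
\]
Expanding the products gives
\[
r=-\sum_{\pi'}(-1)^{\#\pi'}\Big(\prod_{(j,v)\in\pi'}\sfK_{j,v}\Big)\sum_{\pi\supseteq\pi'}\phi_\pi ,
\]
where $\pi'$ runs over all patterns. In the term indexed by $\pi'$, apply first the filter with $v=v(\pi')$. By \eqref{eq:pattern} and \eqref{eq:thin}, the result is bounded by $2e^{-v(\pi')/4}$. The remaining filters multiply this bound by at most $e^{v(\pi')/32}$. The same estimates hold with absolute values inside, which justifies the rearrangement. Hence $|r|\le\Theta^{-1}$ by \eqref{eq:count}.

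Finally, \eqref{eq:dominate}, \eqref{eq:highpass}, \eqref{eq:pattern} and \eqref{eq:count} give
\begin{align*}
\sup_z|\E(\phi-r)(z+5Ng)|&\le\sum_{\pi:\,\phi_\pi\ne0}\exp\Big(-2\sum_{(j,v)\in\pi}4^jv\Big)\\
&\le e^{-\lambda/1024}\sum_\pi e^{-v(\pi)}\le e^{-\lambda/1024}.
\end{align*}
The partition and the filters do not depend on $\phi$, so the measurability claim follows from Fubini's theorem.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:general}]
We use responses $Y\in\{-1,1\}$ and Le Cam's two-point bound. If two admissible models have values of $m(x)$ that differ by $\Delta$, and their laws of $(Y,W)$ are within total variation distance $1/(2n)$, then $\sR_n\ge\Delta/4$.

First let $h=a(\log n)/2$, $f=1$ and $m_\pm(z)=\pm\frac12(h^\alpha-\|z-x\|^\alpha)_+$. The two models differ only on a ball of probability at most $1/n$. Hence $\sR_n\ge c\,a(\log n)^\alpha$.

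Now let $\lambda=\max(16,2/c_*)\log n$ and $h=b_V(201\lambda)/4$. By Lemma~\ref{lem:basic}(i), $h\ge c\,b_V(\log n)>0$, so it remains to prove that $\sR_n\ge ch^\alpha$. Expand $V=\sum_i\gamma_ie_i$ in an orthonormal basis of its Cameron--Martin space, with independent standard normal $\gamma_i$. Let $V'$ be the sum of the first $d$ terms. For large $d$, Doob's inequality shows that the Brownian motion generated by $V-V'$ stays in the ball of radius $h$ up to time one with probability at least $1/2$. Then
\[
\bbP\Big(\sup_{s\le1}\|V'_s\|\le h\Big)\le2\,\bbP\Big(\sup_{s\le1}\|V_s\|\le2h\Big)\le e^{-200\lambda}.
\]
Identify $E=\operatorname{span}(e_1,\dots,e_d)$ with $\bbR^d$, and define $\sigma$ and $\Theta$ as in Proposition~\ref{prop:UP}. Put $h_1=\sigma/\sqrt\lambda=h/\Theta$. Both $h$ and $h_1$ tend to zero, since $\sigma^2\le\E\|V\|^2$. Choose $e\in E$ with $|e|=1$, and $\ell\in\sB^*$ of norm one, such that $\ell(e)=\sigma$.

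Call a bounded Borel function $\psi$ on $\sB$ \emph{invisible} if $\sup_z|\E\psi(z+V')|\le Cn^{-2}$. Since $V$ is independent of $G+U$, an invisible function satisfies $|A^*\psi|\le Cn^{-2}$. By \ref{F2}, a function bounded by an absolute constant is invisible if, for every $z$, the Fourier transform of $s\mapsto\psi(z+se)$ vanishes on $(-2\sqrt\lambda,2\sqrt\lambda)$. One such function is
\[
\omega(z)=\cos\{6\ell(z-x)/h_1\},
\]
which has frequency $6\sqrt\lambda$ along $e$. The H\"older constant of $h_1^\alpha\omega$ is at most $6$. If $\Theta<C_*$, the models $f=1$, $m_\pm=\pm h_1^\alpha\omega/6$ give $\sR_n\ge ch_1^\alpha\ge c'h^\alpha$.

Suppose that $\Theta\ge C_*$, and let
\[
\phi(z)=\Big(1-\frac{2\|z-x\|}{c_*h}\Big)_+ .
\]
We apply Proposition~\ref{prop:UP} on each coset of $E$. Fix a closed complement of $E$ and a dense sequence in $E$. For $y$ in the complement, let $v(y)$ be the first term of the sequence with $\|y+v(y)\|<c_*h/2$. If there is none, then $\phi$ vanishes on $x+y+E$, and we set $r=0$ there. Otherwise the function $v\mapsto\phi(x+y+v(y)+v)$ on $E$ vanishes outside $\{\|v\|<c_*h\}$, and the proposition applies to it. We obtain a Borel function $r$ on $\sB$ such that $|r|\le\Theta^{-1}$ and $\phi-r$ is invisible.

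The function $r$ need not be smooth, so we place it in the design density. Let $\sfk$ be the kernel \ref{F1} on $\bbR$ with $T=\sqrt\lambda$ and $\tau=2$, and put $r_1(z)=\int\sfk(s)r(z-se)\,ds$. Then $|r_1|\le2/\Theta$. Along $e$, the function $r_1$ has frequencies of modulus at most $4\sqrt\lambda$. Hence each of
\[
r-r_1,\qquad \Theta r_1\omega,\qquad r_1(2\omega^2-1)
\]
has only frequencies of modulus at least $2\sqrt\lambda$ along $e$, and is invisible. For a small constant $\epsilon>0$, define
\[
m_\pm=\epsilon\,(h_1^\alpha\omega\pm\epsilon h^\alpha\phi),\qquad f_\pm=1\mp2\epsilon\,\Theta^\alpha r_1\omega .
\]
Then $|f_\pm-1|\le4\epsilon$, and $f_+-f_-$ is invisible. Since $\Theta h_1=h$,
\begin{align*}
f_+m_+-f_-m_-&=2\epsilon^2h^\alpha(\phi-2r_1\omega^2)\\
&=2\epsilon^2h^\alpha\{(\phi-r)+(r-r_1)-r_1(2\omega^2-1)\},
\end{align*}
which is also invisible. If $\epsilon$ is small in terms of $\kappa$, then $m_\pm$ satisfy \ref{A3} and the densities $f_\pm/\int f_\pm\,d\mu$ satisfy \ref{A2}. With respect to the product of counting measure and $\mu*P_U$, the pair $(Y,W)$ has density
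\[
\frac{A^*f_\pm(w)+y\,A^*(f_\pm m_\pm)(w)}{2\int f_\pm\,d\mu}.
\]
The two numerators differ by at most $Cn^{-2}$, and hence so do the two denominators. The total variation distance is therefore at most $Cn^{-2}$. Since $m_+(x)-m_-(x)=2\epsilon^2h^\alpha$, the proof is complete.
\end{proof}

\begin{proof}[Proof of the remaining claims in Theorem~\ref{thm:general}]
Put $h_0=h/5$ and $r=\nu_n-1$, and write $\|\cdot\|_2$ for the norm of $L^2(\mu)$. By \ref{A1} and Lemma~\ref{lem:basic}, $h_0\sqrt{\log n}$ is bounded away from zero. Let $G_0,\dots,G_k$ be the stationary Markov chain with transition operator $Q$. It is Gaussian, with
\[
\E\,\ell(G_i)\ell'(G_j)=\langle e^{-|i-j|R/k}\ell,\ell'\rangle .
\]

\medskip\noindent\emph{Step 1. The chain stays in $B$ with probability at least $e^{-3t}$.}

For $y>0$, the kernel $e^{-y|s-s'|}$ on $[0,1]$ has squared reproducing-kernel norm
\[
\frac{u(0)^2+u(1)^2}2+\frac1{2y}\int_0^1(u'^2+y^2u^2).
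\]
This equals $1+y/2$ when $u=1$, and it is always at least $u(0)^2/2+\int u'^2/(2y)$. Hence, in the order of positive semidefinite kernels,
\begin{equation}\label{eq:kernels}
(1+y/2)^{-1}\le e^{-y|s-s'|}\le2\{1+y\min(s,s')\}.
\end{equation}
This also holds for $y=0$. By the spectral theorem, $(G_i)_i\preceq\sqrt2\,(G+\tU_{i/k})_i$, with independent summands. Since $\bbP(\|G\|\le h_0)\ge\bbP(\|G-x\|\le h_0)\ge e^{-t/\nu_n}$, fact \ref{G2} gives
\begin{equation}\label{eq:centered}
\bbP\Big(\max_i\|G_i\|\le2\sqrt2\,h_0\Big)\ge e^{-2t}.
\end{equation}

Let $v=\E\{G\mid\|G-x\|\le h_0\}$, so that $\|v-x\|\le h_0$. Jensen's inequality for $e^{\ell(G)}$ gives $\ell(v)\le\|\ell\|_2^2/2+t/\nu_n$ for all $\ell$. Thus $\ell(v)=\langle\ell,\eta\rangle$ for some $\eta\in H$ with $\|\eta\|_2^2\le2t/\nu_n$. Define $v'\in\sB$ by $\ell(v')=\langle\ell,\one_{[0,r]}(R)\eta\rangle$. If $r=\|R\|$, then $v'=v$. Otherwise $r=3\log\log n$, and \eqref{eq:Sinv} gives
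\[
\|v-v'\|^2\le\frac{2t\,\E\|U\|^2}{e^r-1}=o(h_0^2).
\]
So $\|v'-x\|\le2h_0$ for large $n$. By the first inequality in \eqref{eq:kernels}, the constant sequence $(v',\dots,v')$ has squared Cameron--Martin norm at most $(1+r/2)\|\eta\|_2^2\le2t$ for the chain. The claim follows from \eqref{eq:centered} and \ref{G3}, because $2\sqrt2+2<5$.

\medskip\noindent\emph{Step 2. The kernel has enough mass.}

Let $\mathsf m_i=\langle\one_B,(\one_BQ\one_B)^i\one_B\rangle$. Then $\mathsf m_0\le1$, and $\mathsf m_k\ge e^{-3t}$ by Step 1. The operator $\one_BQ\one_B$ is positive semidefinite, so the sequence $(\mathsf m_i)$ is log-convex. Therefore
\[
\|F\|_2^2=\mathsf m_k\ge e^{-3t},\qquad \frac{\langle F,QF\rangle}{\|F\|_2^2}=\frac{\mathsf m_{k+1}}{\mathsf m_k}\ge\mathsf m_k^{1/k}\ge e^{-1/4}>\frac34 .
\]
The function $(2y-1)_+^2$ is convex, so $\chi_k$ dominates it on $[0,1]$. Jensen's inequality for the spectral measure of $Q$ at $F$ gives $\langle F,p\rangle\ge\|F\|_2^2/4$. Hence
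\begin{equation}\label{eq:mass}
\|p\|_2\ge\|F\|_2/4\ge e^{-3t/2}/4 .
\end{equation}

\medskip\noindent\emph{Step 3. The kernel is localized.}

Let $\psi(z)=\min(1,\|z-x\|)$, regarded also as a multiplication operator. We use a discrete form of the forward--backward decomposition of \citet{LZ}. With $T=S^{1/k}$,
\[
G_1-G_0=Z-Z',\qquad Z=(I+T)^{-1}(G_1-TG_0),\quad Z'=(I+T)^{-1}(G_0-TG_1).
\]
Here $Z$ is independent of $G_0$, and $Z'$ is independent of $G_1$. Each has the covariance given by $(I-T)(I+T)^{-1}=\tanh\{R/(2k)\}$, so each is $\preceq\tU/\sqrt{2k}$. For $u,u'\in L^2(\mu)$, the Cauchy--Schwarz inequality gives
\[
|\langle u,(Q\psi-\psi Q)u'\rangle|\le\E|u(G_0)u'(G_1)|(\|Z\|+\|Z'\|)\le2\|u\|_2\|u'\|_2\Big(\frac{\E\|\tU\|^2}{2k}\Big)^{1/2}.
\]
By Lemma~\ref{lem:basic}(i), the commutator $[Q,\psi]$ thus has norm at most $Ch$.

On $[0,1]$ we have $0\le\chi_k\le1$, $|\chi_k'|\le4$ and $|\chi_k''|\le8$, by the formula for the derivatives of a Bernstein polynomial. So $\chi_k$ has an extension to $\bbR$ that is bounded in $H^2(\bbR)$ uniformly in $k$. Its Fourier transform then satisfies $\int|s\widehat\chi_k(s)|\,ds\le C$. Since $\|[e^{\mathrm isQ},\psi]\|\le|s|\,\|[Q,\psi]\|$, we get $\|[\chi_k(Q),\psi]\|\le Ch$. As $F$ vanishes outside $B$,
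\begin{equation}\label{eq:local}
\|\psi p\|_2\le\|\psi F\|_2+Ch\|F\|_2\le C'h\|p\|_2 .
\end{equation}

\medskip\noindent\emph{Step 4. The risk.}

By Lemma~\ref{lem:basic}(iv), \ref{A2} and \eqref{eq:mass},
\[
D:=\E L(W)=\E K(X)\ge\frac{e^{-3t}}{16\kappa},\qquad \bar m:=\frac{\E\{YL(W)\}}D=\frac{\E\{m(X)K(X)\}}{\E K(X)}\in[-1,1].
\]
Since $|m-m(x)|\le2\psi^\alpha$, Jensen's inequality and \eqref{eq:local} give
\[
|\bar m-m(x)|\le2\kappa^2(\|\psi p\|_2/\|p\|_2)^\alpha\le Ch^\alpha .
\]
Let $\widehat N$ and $\widehat D$ be the sample means of $YL(W)$ and $L(W)$. Then $D|\widehat m(x)-\bar m|\le|\widehat N-\bar m\widehat D|+2|\widehat D-D|$, and therefore
\[
\E|\widehat m(x)-\bar m|\le\frac{4\cdot3^{8k}}{D\sqrt n}\le\frac{Ce^{109t}}{\sqrt n}\le Cn^{-1/4}=o(h^\alpha).
\]
Finally, $b_{\tU}(t)\le Cb_{\tU}(\log n)$ by Lemma~\ref{lem:basic}(i). This proves the upper bound.

For the last claim, apply Lemma~\ref{lem:basic}(ii) with $r=3\log\log n$. By independence,
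\[
b_{\tU}(2\log n)\le(1+3\log\log n)^{1/2}\,b_V(\log n)+(\log n)^{-3/2}b_U(\log n).
\]
By Lemma~\ref{lem:basic}(i), the last term is $o(b_V(\log n))$, and $b_{\tU}(\log n)\le3b_{\tU}(2\log n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:basic}, $\nu_n\le1+\log(1+M)$ and $b_{\tU}\le b_U\le\sqrt{1+M}\,b_V$. The two bounds therefore follow from Theorem~\ref{thm:general}. The triangle inequality and independence give
\[
\max\{a(\log n),\tfrac12b_U(\log n)\}\le h_n\le a(\tfrac12\log n)+b_U(\tfrac12\log n).
\]
The last assertion follows from the doubling of $a$ and Lemma~\ref{lem:basic}(i).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:phase}]
Write $\varphi_Z(y)=-\log\bbP(\|Z\|\le y)$. We first show that, for $0<\gamma\ne2$,
\begin{equation}\label{eq:chain}
\varphi_Z(y)=O(y^{-\gamma})\ \text{ as }y\downarrow0\qquad\Longrightarrow\qquad b_Z(t)=O(t^{-1/\max(\gamma,2)}).
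\end{equation}
The argument is the Schauder-basis method of \citet{Stolz}. The L\'evy--Ciesielski expansion gives
\[
\sup_{s\le1}\|Z_s\|\le\|Z'\|+\sum_{j\ge0}2^{-j/2}\max_{1\le i\le2^j}\|Z^{j,i}\|,
\]
where $Z'$ and the $Z^{j,i}$ are independent copies of $Z$. Hence, for any positive numbers $y_j$,
\[
-\log\bbP\Big(\sup_{s\le1}\|Z_s\|\le2\sum_jy_j\Big)\le2\sum_j2^j\varphi_Z(2^{j/2}y_j).
\]
As $y\to\infty$, $\varphi_Z(y)$ decays faster than any power. If $\gamma>2$, take $y_j=y2^{-\eta j}$ with $\eta>0$ and $\gamma(1/2-\eta)>1$. The right side is then $O(y^{-\gamma})$. If $\gamma<2$, take $y_j=2^{-J/2-\eta|j-J|}$ with $0<\eta<1/4$ and $\gamma(1/2+\eta)<1$. Use $\varphi_Z(y)\le Cy^{-\gamma}$ for $j\le J$ and $\varphi_Z(y)\le Cy^{-4}$ for $j>J$. The right side is then $O(2^J)$, while $\sum_jy_j=O(2^{-J/2})$. This proves \eqref{eq:chain}.

By \ref{G2}, $\varphi_V\le\varphi_G\le\varphi$. Lemma~\ref{lem:basic}(ii) with $r=4\log(1/y)$ gives $\varphi_{\tU}(2y)\le\varphi(y/\sqrt{1+r})+1$ for small $y$. So $\varphi_{\tU}(y)=O(y^{-\gamma'})$ for every $\gamma'>\gamma$.

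In case (i), \eqref{eq:chain} gives $b_{\tU}(t)=O(t^{-1/2})$. Also $a(c\,\nu_n^{-1}\log n)=o\{(\log n)^{-1/2}\}$, and $b_V(t)\ge ct^{-1/2}$ by Lemma~\ref{lem:basic}(i). Theorem~\ref{thm:general} gives the result. In case (ii), $a(t)\asymp t^{-1/\gamma}$ and $b_V(t)=O(t^{-1/\gamma})$. Under \ref{A4}, also $b_U(t)=O(t^{-1/\gamma})$. Apply Theorems~\ref{thm:general} and~\ref{thm:main}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sheet}]
By \ref{G3}, $a(t)\le b_G(t/2)$ for large $t$. Theorem~\ref{thm:main} and Lemma~\ref{lem:basic}(i) therefore give $\sR_n\asymp b_G(\log n)^\alpha$. The process $(G_s)$ is the sheet $\mathbb W_{d+1}$. In the supremum norm, \eqref{eq:sheet} gives $b_G(t)^2\asymp(\log t)^{2d+1}/t$.

In $L^2[0,1]$ we have $\sup_s\|G_s\|\ge\|\mathbb W_2\|_{L^2}$, so \eqref{eq:sheet} gives $b_G(t)^2\ge c(\log t)^2/t$. For the converse, the Karhunen--Lo\`eve expansion gives $\|G_s\|^2\le C\sum_ii^{-2}\beta_i(s)^2$, with independent real Brownian motions $\beta_i$. For small $y>0$, require that
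\[
\sup_{s\le1}\beta_i(s)^2\le\frac{iy^2}{\log(1/y)}\qquad\text{for all }i\le y^{-2}.
\]
Since $-\log\bbP(\sup_{s\le1}|\beta_1(s)|\le u)\le Cu^{-2}$ for all $u>0$, this event has probability at least $\exp\{-Cy^{-2}\log^2(1/y)\}$. On it, the terms with $i\le y^{-2}$ sum to at most $Cy^2$. Independently, by Doob's and Markov's inequalities, the remaining terms sum to at most $Cy^2$ for all $s\le1$ with probability at least $1/2$. Hence $b_G(t)^2\le C(\log t)^2/t$.
\end{proof}

\end{document}
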